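# Prize-collecting Survivable Network Design in Node-weighted Planar Graphs with Large Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prize-collecting survivable network design problem (PC-SNDP) with node weights and edge-connectivity requirements. Let $n$ be the number of nodes and $k$ the largest requirement. The best ratio previously known for planar graphs is $O(k)$, even when there are no penalties. For every fixed $\epsilon>0$ we give a deterministic polynomial-time $O(k^\epsilon+\log^6 n)$-approximation for planar graphs. This improves on $O(k)$ whenever $k$ grows faster than $\log^6 n$. For simple planar graphs, where $k$ can be linear in $n$, it gives the ratio $O(n^\epsilon)$. Earlier algorithms raise the connectivity one unit at a time and may pay for the same node in every step. Ours buys many paths at once, using the fact that a planar flow splits into bundles that share nodes in a very restricted way.

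## 1 Introduction

An instance of the node-weighted survivable network design problem (SNDP) is an undirected graph $G=(V,E)$ with $n$ nodes, weights $w:V\to\mathbb R_+$, and a collection of node pairs, where pair $j$ has a positive integer requirement $r_j$. Parallel edges are allowed and are listed individually. A node set $S$ *satisfies* $j$ if $G[S]$ has $r_j$ edge-disjoint paths between the ends of $j$. We seek a lightest set that satisfies all pairs. Throughout, $k=\max_j r_j$.

With weights on the edges, Jain [14] gave a 2-approximation. Node weights are harder, in part because one node can carry many paths and is paid for once. Klein and Ravi [15] obtained a tight $O(\log n)$ ratio for $k=1$. Nutov [16] obtained $O(k\log n)$ in general, using the augmentation framework of Williamson et al. [19]. In planar graphs, Demaine, Hajiaghayi and Klein [8] obtained a constant for $k=1$, and Chekuri, Ene and Vakilian [6] obtained $10k$.

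**Prize-collecting SNDP (PC-SNDP):** Here each pair also has a penalty $\pi_j\ge0$, and we minimize $w(S)$ plus the penalties of the pairs that $S$ does not satisfy. Chekuri, Ene and Vakilian [5] gave the ratios $O(k^2\log n)$ in general graphs and $O(k^2)$ in planar graphs. They saved a factor of $k$ in time $n^{O(k)}$. The ratios $O(k\log n)$ and $O(k)$ were later achieved in polynomial time; see Vakilian's thesis [18], and Fukunaga [10] for general graphs.

**Our Contribution:** We show that in planar graphs the ratio need not be linear in $k$.

**Theorem 1.** *For every fixed $\epsilon>0$, node-weighted PC-SNDP with edge-connectivity requirements has a deterministic polynomial-time $O(k^\epsilon+\log^6 n)$-approximation in planar graphs. In quasi-polynomial time, the ratio $2^{O(\sqrt{\log k\log\log k})}\log^6 n$ can be achieved in planar graphs (for $k\ge4$).*

The theorem includes SNDP, by taking large penalties. To our knowledge no ratio sublinear in $k$ was known for planar graphs even in that case. In a simple graph we may assume $k<n$, so the polynomial-time ratio is $O(n^\epsilon)$.

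The proof has three parts. We first reduce the problem to many local problems, each attached to one node, called an *anchor*. We then show that the cuts relevant to an anchor are linearly ordered, which turns its problem into flow problems with a single source. Finally, we approximate these flow problems by a recursion on bundles of paths.

**Discussion, Related Work and Extensions:** The $O(k)$ bound remains the better one when $k=o(\log^6 n)$, and one can run both algorithms. Chekuri and Rukkanchanunt [7] asked whether a constant ratio is possible in planar graphs, and we do not settle this. We also make no claim for general graphs or for other minor-closed families, since Section 5 uses a plane embedding.

We compare directly with an integral optimum. The relaxation **Cut-LP** of [5] asks for one unit of node-capacitated flow after any $r_j-1$ edges fail, and it cannot give our bound. In $K_{2,2k}$, ask for $k$ paths between the two high-degree nodes, give them weight zero, and give the other nodes weight one. The optimum is $k$, while the value $1/(k+1)$ on the other nodes is feasible and costs less than 2.

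Capacitated network design is a special case of our problem: replace an edge of cost $c$ and capacity $u$ by a node of weight $c$ joined to each end by $\min\{u,k\}$ edges. Theorem 1 therefore applies to it in simple planar graphs, with running time polynomial in $n$ and $k$. The classical bound for that problem is linear in $k$ [11, 3].

Several ingredients come from earlier work. Treating the most deficient cuts first is from [11]. Greedy selection of spiders is from [15, 16], and is combined with penalties in [1]. The threshold rounding of penalties is from [2], and counting high-degree nodes through a planar minor is from [8]. Lemma 1 adapts Frank's tight-set argument [9]. Section 5 uses face potentials as in [13], and recursive greedy in the spirit of [4].

**Organization:** Section 2 describes the algorithm and proves Theorem 1 from three statements that are established afterwards. Section 3 treats a single anchor. Section 4 shows that a cheap spider exists. Section 5 gives the planar flow algorithm.

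## 2 The algorithm for planar PC-SNDP

**Preliminaries.** Fix an optimal solution $S^*$, of cost OPT, and let $Q^*$ be the set of pairs it satisfies. Pairs that $G$ itself does not satisfy can be discarded, so we assume $k\le|E|$. Let $L$ be the least power of two that exceeds $\log_2 n$, and put
$$M=2^{11}L^2,\qquad K=2kM.$$
We replace every edge by $M$ copies and multiply every requirement by $M$. This changes neither the solutions nor their costs. The symbol $k$ keeps its original value.

The algorithm maintains a set $W$ of bought nodes, which have weight zero from then on, and a set of *live* pairs. A *move* $(S,R)$ buys the nodes $S$ and drops the pairs $R$, at cost $w(S)+\pi(R)$. We regard induced subgraphs as graphs on all of $V$, with the missing nodes isolated.

Let $d_S(X)$ be the number of edges of $G[W\cup S]$ with exactly one end in $X$, and let $d=d_\emptyset$. Let $r(X)$ be the largest requirement of a live pair separated by $X$, or zero if there is none. The *deficiency* of $X$ is $p(X)=r(X)-d(X)$. It is a multiple of $M$, and moves never increase it. We are done when $p\le0$.

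Cut functions are submodular and posimodular. It is standard (see [14]) that, for any subgraph and any set of pairs, every two sets $X,Y$ satisfy at least one of
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{1}$$
$$p(X)+p(Y)\le p(X-Y)+p(Y-X).\tag{2}$$

We use the following result of Sakashita, Makino, Nagamochi and Fujishige, applied to $d$ and the requirements $\max\{r_j-\theta,0\}$.

**Theorem 2 ([17]).** *Let $\theta\ge0$. There is a tree on $V$ in which every inclusion-minimal set with $p(X)>\theta$ induces a subtree. A smallest node set that meets all sets with $p(X)>\theta$ can be found in polynomial time.*

For subtrees of a tree, the transversal number equals the packing number. So the size of this node set is the maximum number of pairwise disjoint sets with $p(X)>\theta$.

Our main subroutine is proved in Section 5.

**Theorem 3.** *Let $D$ be a planar digraph with integer arc capacities and nonnegative node weights. Let $s$ be a node, $T$ a node set, and $h\ge1$ and $1\le q\le K$ integers, and suppose that $D$ has an $s$–$T$ flow of value $q$. In time $(|D|+K)^{O(h)}$ we can find a node set $S$ such that $D[S]$ has such a flow and $w(S)$ is at most*
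$$\alpha=4K^{2/h}\bigl(28(1+\ln K)\bigr)^h$$
*times the minimum possible.*

Apart from polynomially many calls to Theorem 3, all steps below take polynomial time. The next theorem describes one step of the algorithm. The members of $A$ are the *anchors*, and an *$a$-set* is a set $X$ with $X\cap A=\{a\}$.

**Theorem 4.** *Let $A\subseteq V$, and let $0\le\theta<\sigma\le\Delta\le K$ be integers such that*

- *(A1) every set has deficiency at most $\Delta$;*
- *(A2) every set without an anchor has deficiency at most $\theta$;*
- *(A3) every set with exactly one anchor has deficiency at most $\sigma$.*

*Let $\mu$ be a power of two with $2^{10}L\le\mu\le\sigma-\theta$, and let $\delta=\mu/(2^{10}L)$. We can find a move of cost $O(\alpha L^2\Delta/\mu)\cdot\mathrm{OPT}$ after which (A3) holds with $\sigma-\delta$ in place of $\sigma$.*

*Proof of Theorem 1.* We work in phases. A phase starts with $p\le\Delta$, where $\Delta\ge M$ is a power of two, and ends with $p\le\Delta/2$. Initially $\Delta$ is the least power of two that is at least $kM$. After $O(\log 2k)$ phases we have $p<M$, and hence $p\le0$.

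Let $\mu_0=\Delta/(2L)\ge2^{10}L$. A phase has one stage for each $\theta=0,\mu_0,\dots,(L-1)\mu_0$. In a stage, we take $A$ from Theorem 2 and set $\sigma=\Delta$. While $\sigma>\theta+\mu_0$, we apply Theorem 4 with $\mu$ the largest power of two not exceeding $\sigma-\theta$, and we decrease $\sigma$ by $\delta$. Each value $\mu\ge\mu_0$ is used at most $2^{10}L$ times. The stage therefore costs $O(\alpha L^3\Delta/\mu_0)\cdot\mathrm{OPT}=O(\alpha L^4)\cdot\mathrm{OPT}$.

At the end of the stage, every set of deficiency above $\theta+\mu_0$ contains two anchors. At most $|A|/2$ such sets are pairwise disjoint, so Theorem 2 gives at most $|A|/2$ anchors for the next threshold. Since $2^L>n$, after $L$ stages no set has deficiency above $L\mu_0=\Delta/2$.

The overall ratio is $O(\alpha\log 2k\cdot\log^5 n)$, and $K=O(k\log^2 n)$. For $\epsilon\le1$, take $h=\lceil48/\epsilon\rceil$. Then $\alpha\log 2k=O(K^{\epsilon/12})$, so the ratio is $O(k^{\epsilon/12}\log^{31/6}n)$. The inequality $xy\le x^{12}+y^{12/11}$ bounds this by $O(k^\epsilon+\log^6 n)$.

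For the second claim, take $h=\lceil\sqrt{\log K/\log\log K}\,\rceil$. Then $\alpha\log 2k=2^{O(\sqrt{\log K\log\log K})}$. Either $K\le k^2$, or $K=O(\log^4 n)$ and this quantity is $O(\log n)$. ∎

### 2.1 Lowering the deficiency via spiders

From here through Section 4 we assume the hypotheses of Theorem 4, which moves preserve. Put
$$\tau=2L\delta,\qquad q=46\tau,\qquad \gamma=\mu/4=128\tau .$$

An anchor $a$ is *open* if some $a$-set has deficiency above $\sigma-\delta$. This can be tested by minimum cut computations. Our aim is to close all anchors. We may assume $|A|\ge2$, since the complement of such an $a$-set has the same deficiency and so contains an anchor.

A set $I\subseteq A$ is *independent* if $p(X)\le\sigma+\mu/2$ whenever $X\cap A$ consists of two members of $I$. For distinct $a,b\in I$, an $a$-set $X$ and a $b$-set $Y$, we then have
$$p(X\cap Y)+p(X\cup Y)\le\theta+\sigma+\mu/2\le2(\sigma-\gamma).\tag{3}$$
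So if $X$ and $Y$ both have deficiency above $\sigma-\gamma$, they satisfy (2). This remains true after further moves.

**Lemma 1.** *For any $O\subseteq A$ we can find an independent $I\subseteq O$ with $|I|\ge|O|\mu/(5\Delta)$.*

*Proof.* Let $\omega$ be $\Delta+1$ on $A$ and zero elsewhere. Then $\omega(X)\ge p(X)-\sigma$ for all $X$. Process the members of $O$ in turn, lowering each value to the least nonnegative number that preserves these inequalities. This takes polynomially many minimum cut computations. The set $I=\{a\in O:\omega(a)\le\mu/4\}$ is independent.

Call $X$ *tight* if $\omega(X)=p(X)-\sigma$. A tight set has $\omega(X)\le\Delta$. Let $X$ and $Y$ be tight. If they satisfy (1), then $X\cap Y$ and $X\cup Y$ are tight. If they satisfy (2), then $X-Y$ and $Y-X$ are tight and $\omega(X\cap Y)=0$.

Call $a\in O$ *positive* if $\omega(a)>0$. A positive anchor lies in a tight set whose other anchors were processed before it. Tight sets that share a positive anchor have a tight union. Hence lying in a common tight set is an equivalence relation on positive anchors, and each class has $\omega$-value at most $\Delta$.

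Let $e$ be the first member of a class, and let $Y_e$ be the unique minimal tight set containing $e$. By (A3), $Y_e$ has a second anchor. That anchor was processed before $e$, so it is not positive, and it belongs to $I$. For different classes, $Y_e\cup Y_{e'}$ is not tight. So $Y_e-Y_{e'}$ is tight and contains $e$, which forces $Y_e\cap Y_{e'}=\emptyset$.

There are thus at most $|I|$ classes. Each contains at most $4\Delta/\mu$ members of $O-I$, and the bound follows. ∎

Let $T\supseteq A-a$. A move *lowers $a$ by $y$ relative to $T$* if, after it, every $X$ with $a\in X\subseteq V-T$ has deficiency at most $\sigma-y$. If $a\in T$, the empty move does so. The next two lemmas are proved in Sections 3 and 4.

**Lemma 2.** *We can find a move that lowers $a$ by $\delta$ relative to $T$, and whose cost is $O(\alpha L)$ times that of the cheapest move that lowers $a$ by $\tau$ relative to $T$.*

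**Lemma 3.** *For every nonempty independent set $I$, one of the following holds.*

- *(i) Some $a\in I$ can be lowered by $\tau$ relative to $A-a$ at cost $O(\mathrm{OPT}/|I|)$.*
- *(ii) There are a node $c$, a set $A'\subseteq I$ with $|A'|\ge2$, and for each $a\in A'$ a move that lowers $a$ by $\tau$ relative to $(A-a)+c$. The sum of their costs, with $c$ paid for only once, is $O(|A'|\,\mathrm{OPT}/|I|)$.*

We call the structure in (ii) a *spider*, with center $c$ and feet $A'$.

*Proof of Theorem 4.* Let $O\ne\emptyset$ be the set of open anchors, and take $I$ from Lemma 1. For each $a\in I$, apply Lemma 2 with $T=A-a$. Also apply it for each node $c$, with $T=(A-a)+c$ and $w(c)$ set to zero.

A move of the first kind closes $a$. Now suppose that we buy $c$ and make the moves of the second kind for all $a\in A'\subseteq I$. Then at most one member of $A'$ stays open. Otherwise there are distinct $a,b\in A'$, an $a$-set $X$ and a $b$-set $Y$, both of deficiency above $\sigma-\delta$. Both sets contain $c$, and by (3) they satisfy (2). But $X-Y$ and $Y-X$ avoid $c$, so each has deficiency at most $\sigma-\delta$, a contradiction.

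We choose the option of least cost per closed anchor, crediting a spider with $|A'|-1$ anchors. For fixed $c$ and $|A'|$, the best spider uses the cheapest moves. By Lemmas 1–3, the cost per closed anchor is $O(\alpha L\Delta/\mu)\cdot\mathrm{OPT}/|O|$. We repeat until no anchor is open, and the harmonic sum contributes another factor of $O(L)$. ∎

## 3 The problem of a single anchor

Fix an anchor $a$ and a set $T\supseteq A-a$ with $a\notin T$. Let $H$ be obtained from $G[W]$ by contracting $T$ to a node $t$, and let $\lambda(x,y)$ denote edge-connectivity in $H$, with $\lambda(x,x)=\infty$. A node set of $H$ is *rooted* if it contains $a$ but not $t$. It is *neutral* if it does not separate $a$ from $t$.

For a live pair $j$, let $\lambda_j$ be the connectivity of its ends in $H$, and let $\bar r_j=r_j-\sigma$. By (A2) and (A3), $\lambda_j\ge\bar r_j$, and every neutral set $X$ separating $j$ has $d(X)\ge\bar r_j+\mu$. Call $j$ *critical* if $\lambda_j<\bar r_j+\tau$. Then
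$$d(X)\ge\lambda_j+2\gamma\quad\text{for every neutral $X$ that separates a critical pair $j$.}\tag{4}$$

Lowering $a$ by $y\le\tau$ means achieving $d(X)\ge\bar r_j+y$ for every rooted $X$ and every live pair $j$ that it separates. Only critical pairs can violate this. If there are none, the empty move suffices, so we assume that there is one.

### 3.1 Ordering the critical cuts

Given nodes $z_0,\dots,z_m$ of $H$, we call the indices $1,\dots,m$ *zones* and write $\ell_i=\lambda(z_{i-1},z_i)$. A set $X$ *crosses* zone $i$ if it separates $z_{i-1}$ from $z_i$. The crossing is *forward* if $z_{i-1}\in X$, and *backward* otherwise. Let $F(X)$ and $B(X)$ be the sets of forward and backward crossings. An *$i$-prefix* is a set $X\subseteq V-T$ whose only crossing is a forward crossing of $i$.

**Lemma 4.** *We can find distinct nodes $z_0,\dots,z_m$, with $1\le m<n$, and an interval $Z_j$ of zones for each critical pair $j$, such that every zone has a prefix and the following hold.*

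- *(a) If $i\in Z_j$, then $\ell_i\ge\lambda_j$, and every $i$-prefix $X$ separates $j$ or has $d(X)\ge\lambda_j+\gamma$.*
- *(b) If $X\subseteq V-T$ separates $j$ and $d(X)<\lambda_j+\gamma$, then $X$ is an $i$-prefix for some $i\in Z_j$.*
- *(c) If $F(X)\ne\emptyset$, then $d(X)\ge\sum_{i\in F(X)}\ell_i-\sum_{i\in B(X)}(\ell_i-\gamma)$.*
- *(d) If $m\ge2$, then $\ell_i\ge\gamma$ for all $i$.*

*Proof.* Scan the critical pairs by non-increasing $\lambda_j$, and consider each end $x$ of the current pair $j$. If an existing *representative* $z$ has $\lambda(x,z)\ge\lambda_j+\gamma$, let $z$ represent this end. Otherwise $x$ becomes a representative of itself, *born from* $j$. The two ends of a pair get different representatives. If distinct representatives $z,z'$ are born from $j,j'$, then
$$\lambda(z,z')<\min\{\lambda_j,\lambda_{j'}\}+\gamma .$$

We first show that
$$d(Y)\ge\lambda(z,z')+\gamma\quad\text{for every neutral $Y$ that separates representatives $z,z'$.}\tag{5}$$
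After complementing and renaming, we may assume that $a,t,z'\notin Y$ and $z\in Y$. Let $z$ be born from $j$. If $Y$ separates $j$, then (4) gives the claim. Otherwise $Y$ contains both ends of $j$. Let $C\ni z$ be a minimum cut for $j$. The sets $Y\cap C$ and $Y-C$ are neutral and separate $j$. By (4), submodularity and posimodularity, both $d(Y\cup C)$ and $d(C-Y)$ are at most $d(Y)-2\gamma$. One of these two sets separates $z$ from $z'$, which proves (5).

Take a Gomory–Hu tree [12] on the representatives. It partitions the nodes of $H$ into one part per representative, and each tree edge defines a minimum cut between its ends. By (5), each of these cuts separates $a$ from $t$. The tree is therefore a path $z_0,\dots,z_m$, which we list from the part containing $a$. Its cuts are rooted sets $X_1\subset\dots\subset X_m$, where $X_i$ is an $i$-prefix with $d(X_i)=\ell_i$.

Next we show that
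$$d(X)\ge\ell_i+\gamma\quad\text{if $X\subseteq V-T$ crosses $i$ and is not an $i$-prefix.}\tag{6}$$
For neutral $X$ this is (5). Otherwise $X$ is rooted and has a backward crossing $g$. The sets $X_g-X$ and $X-X_g$ are neutral. Both cross $g$, and one of them crosses $i$. Posimodularity and (5) give $d(X)+\ell_g\ge\ell_i+\ell_g+2\gamma$, which proves (6). By complementation, the bound in (6) also holds for any set with at least two crossings, one of which is $i$.

Let $Z_j$ consist of the zones between the two representatives of $j$. A set with $d(X)<\lambda_j+\gamma$ cannot separate an end of $j$ from its representative. So it separates $j$ exactly when it separates the two representatives. This gives the second part of (a), and applying that part to $X_i$ gives the first. Together with (6), it gives (b).

We prove (c) by induction on the number of crossings. Suppose that a forward crossing $i$ is neither the first nor the last crossing. Then $X\cap X_i$ has the crossings up to $i$, and $X\cup X_i$ has those from $i$ on. The claim follows from $d(X)\ge d(X\cap X_i)+d(X\cup X_i)-\ell_i$.

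Since crossings alternate in direction, three cases remain. A single forward crossing is immediate. One forward and one backward crossing is covered by (6). Finally, let $F(X)=\{i,i'\}$ and $B(X)=\{g\}$, with $i<g<i'$. Then $X_g-X$ crosses $i$ and $g$, while $X-X_g$ crosses $g$ and $i'$. Hence $d(X)+\ell_g\ge\ell_i+\ell_{i'}+2\gamma$.

For (d), the set $X_{i+1}-X_i$ crosses $i$ and $i+1$. Its cut value is at least $\max\{\ell_i,\ell_{i+1}\}+\gamma$ and at most $\ell_i+\ell_{i+1}$. ∎

We can now represent all zones in one network. Given a digraph $D$ on $V$, let $\kappa_S(X)$ be the capacity of the arcs of $D[W\cup S]$ that leave $X$.

**Lemma 5.** *Let $N$ be a nonempty set of zones. Put $\ell'_i=\ell_i$ for $i\in N$ and $\ell'_i=\ell_i-q$ otherwise. We can assign integer capacities to the two orientations of each edge of $G$ so that, for all $S$ and all $X\subseteq V-T$:*

- *if $X$ is an $i$-prefix, then $\kappa_S(X)=d_S(X)-\ell'_i$;*
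- *if $X$ has a forward crossing and is not a prefix, then $\kappa_S(X)\ge q$.*

*Proof.* Define supplies $b=\sum_i\ell'_i(\mathbf 1_{z_{i-1}}-\mathbf 1_{z_i})$ on $H$. All $\ell'_i$ are nonnegative, by (d) and because $N\ne\emptyset$. So $b(X)\le0$ if $F(X)=\emptyset$. Otherwise (c) gives
$$d(X)-b(X)\ge(\gamma-q)|B(X)|\ge q|B(X)|.$$
Thus $b\le d$ on all sets, and $H$ has an integer flow $f$ with supplies $b$ that sends at most one unit on each edge. Extend $f$ by zero. Give the two arcs of an edge $xy$ the residual capacities $1-f(xy)$ and $1+f(xy)$. Then $\kappa_S(X)=d_S(X)-b(X)$, and both claims follow. ∎

### 3.2 Choosing the pairs to drop

Let $D$ be the planar digraph of Lemma 5 with $N=\{1,\dots,m\}$. Let $e_S(i)$ be the minimum of $\kappa_S$ over all $i$-prefixes. We say that $S$ *raises* an interval $[i,i']$ if $e_S\ge\delta$ on it. By Lemma 5 and the max-flow min-cut theorem, this holds exactly when $D[W\cup S]$ has a flow of value $\delta$ from $z_{i-1}$ to $T+z_{i'}$. So Theorem 3 approximates the cost of raising an interval within a factor of $\alpha$.

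**Lemma 6.** *Let $S$ be a node set, and consider an interval of fewer than $2^y$ zones. There are subintervals, each raised by its own subset of $S$, that cover all its zones with $e_S(i)\ge y\delta$. Each node lies in at most $y$ of these subsets.*

*Proof.* We use induction on $y$; an empty interval is trivial. Let $i_0$ be a middle zone. Among the zones of the interval with $e_S<\delta$, let $g$ be the last one with $g\le i_0$, and let $g'$ be the first one with $g'\ge i_0$. The set $S$ raises the zones strictly between them. If one of $g,g'$ does not exist, this subinterval extends to the corresponding end and we do not recurse on that side.

Let $Y$ and $Y'$ be prefixes attaining $e_S(g)$ and $e_S(g')$. By submodularity we may assume $Y\subseteq Y'$. Let $X$ be an $i$-prefix with $i<g$. An arc that leaves $X\cap Y$ either leaves $Y$, or has both ends in $Y$ and leaves $X$. Therefore
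$$e_S(i)\le\kappa_S(X\cap Y)\le\kappa_S(Y)+\kappa_{S\cap Y}(X).$$
It follows that $e_{S\cap Y}(i)\ge e_S(i)-\delta$. In the same way, using $X\cup Y'$, we get $e_{S-Y'}(i)\ge e_S(i)-\delta$ for $i>g'$.

Apply induction to the zones before $g$ with $S\cap Y$, and to the zones after $g'$ with $S-Y'$. These two node sets are disjoint. ∎

*Proof of Lemma 2.* Say that a critical pair $j$ *needs* zone $i$ if $i\in Z_j$ and $\ell_i<\bar r_j+\delta$.

It suffices to raise all zones needed by the pairs that we keep. Indeed, suppose that a rooted $X$ separates a kept pair $j$ and $d(X)<\bar r_j+\delta$. By Lemma 4(b), $X$ is an $i$-prefix for a zone $i$ that $j$ needs. If $S$ raises $i$, then $d_S(X)\ge\ell_i+\delta\ge\bar r_j+\delta$.

Conversely, let $(S^\circ,R^\circ)$ lower $a$ by $\tau$, and let $j\notin R^\circ$ need $i$. Every $i$-prefix $X$ has $d_{S^\circ}(X)\ge\bar r_j+\tau$. This follows from Lemma 4(a) if $X$ does not separate $j$, from (A2) if $X$ separates $j$ and is neutral, and from the choice of the move otherwise. So $e_{S^\circ}(i)\ge\tau-\delta\ge L\delta$.

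Price each interval that can be raised by the weight of the set that Theorem 3 returns for it. By Lemma 6 with $y=L$, the zones needed by pairs outside $R^\circ$ are covered by intervals of total price at most $\alpha L\,w(S^\circ)$.

Consider the LP with a variable for each interval and a variable for dropping each pair. Whenever $j$ needs $i$, it requires the variable of $j$ and those of the intervals containing $i$ to sum to at least one. Its value is at most $\alpha L\,w(S^\circ)+\pi(R^\circ)$.

Solve this LP, drop the pairs whose variable is at least $1/2$, and double the interval variables. The zones still needed are now covered fractionally. Interval matrices are totally unimodular, so we can find an integral cover that costs no more. We buy the sets of its intervals. The move costs at most twice the LP value. ∎

### 3.3 A flow inside the optimum

Let $p_S^*$ denote the deficiency in $G[W\cup S]$ with respect to the live pairs of $Q^*$.

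**Lemma 7.** *Let $T=A-a$, and suppose that some pair of $Q^*$ is critical. There are a capacitated digraph $D_a$ on the oriented edges of $G$, a source $z_a$ and a sink set $T_a$ with these properties.*

- *$D_a[W\cup S^*]$ has a $z_a$–$T_a$ flow of value $q$.*
- *For every $S$, an $a$-set $X$ with $p_S^*(X)>\sigma-\tau$ contains $z_a$, avoids $T_a$, and has $\kappa_S(X)<\tau$.*

*Proof.* Let $N$ be the set of zones $i$ such that $i\in Z_j$ and $\ell_i<\bar r_j+\tau$ for some critical $j\in Q^*$. Applying Lemma 4(b) to a minimum cut of such a pair shows that $N\ne\emptyset$. Take $D_a$ from Lemma 5, and let $z_a=z_0$ and $T_a=T+z_m$.

Let $X$ contain $z_a$ and avoid $T_a$. Lemma 5 gives $\kappa_{S^*}(X)\ge q$ unless $X$ is an $i$-prefix with $i\in N$. In that case, let $j$ witness $i\in N$. By Lemma 4(a),
$$d_{S^*}(X)\ge\min\{r_j,\lambda_j+\gamma\}\ge\bar r_j+\gamma .$$
So $\kappa_{S^*}(X)\ge\gamma-\tau\ge q$. This proves the first property.

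If an $a$-set $X$ has $p_S^*(X)>\sigma-\tau$, it separates a live $j\in Q^*$ with $d_S(X)<\bar r_j+\tau$. Then $j$ is critical, and Lemma 4(b) shows that $X$ is an $i$-prefix with $i\in N\cap Z_j$. Hence $\kappa_S(X)=d_S(X)-\ell_i<\tau$. ∎

## 4 Existence of a cheap spider

We now prove Lemma 3. The flows of Lemma 7 may overlap heavily for different anchors. We stop them where they meet, and then use planarity to show that a typical flow meets few others. This section is used only in the analysis.

**Penalties.** For $a\in I$, let $R_a$ be the set of live pairs outside $Q^*$ that are critical for $a$ with $T=A-a$. If $p_S^*\le\sigma-\tau$ on all sets $X$ with $a\in X\subseteq V-T'$, where $T'\supseteq A-a$, we say that $S$ *clears* $a$ relative to $T'$. In that case the move $(S,R_a)$ lowers $a$ by $\tau$ relative to $T'$. When $T'=A-a$ we omit it.

A pair $j$ lies in at most two of the sets $R_a$. Otherwise there are distinct $a,b\in I$, an $a$-set $X$ and a $b$-set $Y$ that separate $j$, contain the same end of it, and have cut values below $\bar r_j+\tau$. Then $X\cap Y$ and $X\cup Y$ separate $j$. By submodularity their deficiencies sum to more than $2(\sigma-\tau)$, contrary to (3).

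So the set $I_0$ of anchors $a\in I$ with $\pi(R_a)\le4\,\mathrm{OPT}/|I|$ has $|I_0|\ge|I|/2$. If no pair of $Q^*$ is critical for some $a\in I_0$, then the empty set clears $a$ and (i) holds. We may therefore apply Lemma 7 to every $a\in I_0$. Let $g_a$ be the resulting flow, chosen to be acyclic and to use no arc out of $T_a$.

**Stopping the flows.** Attach a new weightless leaf $o_a$ to $z_a$, and let $g_a$ start there. Write $g_a(x)$ for the flow entering $x$, with $g_a(o_a)=q$.

Given numbers $0\le y_a(x)\le g_a(x)$, scale the flow of $g_a$ on each arc out of $x$ by $y_a(x)/g_a(x)$. Let $\mathrm{in}_a(x)$ be the scaled flow entering $x$, with $\mathrm{in}_a(o_a)=q$. The map
$$y_a(x)\ \longmapsto\ \max\Bigl\{0,\ \mathrm{in}_a(x)-\max_{b\in I_0-a}\mathrm{in}_b(x)\Bigr\}$$
is continuous and sends the box of such vectors to itself. (An empty maximum is zero.) By Brouwer's theorem it has a fixed point, which we now fix. Put
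$$\mathrm{st}_a(x)=\mathrm{in}_a(x)-y_a(x)=\min\Bigl\{\mathrm{in}_a(x),\max_{b\ne a}\mathrm{in}_b(x)\Bigr\}.$$

The scaled flow of $a$ decomposes into paths from $o_a$ of total value $q$. An amount $\mathrm{st}_a(x)$ is *stopped* at each node $x$, and an amount $y_a(x)$ is *delivered* at each $x\in T_a$. Lemma 7 gives the following.

(∗) *Let $X$ be an $a$-set. Suppose that $S$ contains all nodes, other than $o_a$, of some of these paths. If they have total value at least $\tau$ and each ends in $T_a$ or outside $X$, then $p^*_S(X)\le\sigma-\tau$.*

Assign each node with positive inflow to an anchor whose inflow there is largest. Let the *region* $U_a$ consist of the nodes assigned to $a$. Every node with $y_a(x)>0$ lies in $U_a$. Hence $U_a$ contains all nodes of the paths of $a$, except possibly the last nodes of stopped paths. The regions are disjoint and connected. Apart from the new leaves, which we ignore when buying, they lie in $W\cup S^*$.

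When $\mathrm{st}_a(x)>0$, we define the *partner* of $a$ at $x$. If $x\notin U_a$, it is the anchor to which $x$ is assigned. If $x\in U_a$, it is another anchor whose inflow at $x$ is largest among the others. In both cases the partner $b$ has $\mathrm{st}_b(x)\ge\mathrm{st}_a(x)$, and $U_b$ is adjacent to $U_a$.

**Counting.** The adjacency graph of the regions is planar, so at least half of its vertices have degree at most 11. Among these we can choose a set $I_1$ of pairwise nonadjacent regions with $|I_1|\ge|I_0|/24$.

Call a node *popular* if it lies outside the regions of $I_1$ and is adjacent to at least three of them. These regions and the popular nodes form a simple bipartite planar graph. If it has $e$ edges, then $e\le2(|I_1|+e/3)$, so $e\le6|I_1|$. The set $I_2$ of members of $I_1$ adjacent to at most 11 popular nodes therefore has $|I_2|\ge|I_1|/2\ge|I|/96$.

Divide the flow of each $a\in I_2$ into at most 23 classes. One class is the delivered flow. There is one class for each adjacent popular node, consisting of the flow stopped there. The flow stopped at other nodes is divided by partner. Let $a$ select a class of value at least $q/23=2\tau$. We form three kinds of structures.

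1. If $a$ selects the delivered flow, then $U_a$ clears $a$, by (∗).
2. Suppose that a popular node $c$ is selected by a set $A'$ of at least two anchors. By (∗), $U_a+c$ clears each $a\in A'$ relative to $(A-a)+c$.
3. Every other $a\in I_2$ has a partner $b$ and a node set $N_a$ such that $\sum_{x\in N_a}\mathrm{st}_a(x)\ge2\tau$ and $\mathrm{st}_b\ge\mathrm{st}_a$ on $N_a$. This includes an anchor that is alone in selecting a popular node. We claim that $S=U_a\cup U_b\cup N_a$ clears $a$ or $b$.

Suppose that the claim fails. Let $X$ be an inclusion-minimal maximizer of $p^*_S$ among $a$-sets, and let $Y$ be one among $b$-sets. Both values exceed $\sigma-\tau$. Since $p^*_S\le p$, inequality (3) shows that $p^*_S$ satisfies (2) for $X$ and $Y$. So $X-Y$ and $Y-X$ are maximizers too, and $X\cap Y=\emptyset$. Now $a$ stops at least $\tau$ units in $N_a-X$, or $b$ stops at least $\tau$ units in $N_a-Y$. Either case contradicts (∗).

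It remains to add up the weights. A node lies in at most two of the sets $N_a$. Indeed, a popular node lies in at most one, and any other node lies in or next to at most two regions of $I_1$. An anchor $b$ stops at most $q$ units in total, so it is the partner in at most $2q/(2\tau)=46$ structures of the third kind.

Over all structures, the regions $U_a$ contribute at most $w(S^*)$, the centers $w(S^*)$, the sets $N_a$ at most $2w(S^*)$, and the partners' regions at most $46w(S^*)$. The structures partition $I_2$. So one of them has weight at most $50w(S^*)/|I_2|=O(\mathrm{OPT}/|I|)$ per member of $I_2$ that it accounts for.

Every anchor involved lies in $I_0$, so dropping the sets $R_a$ keeps this bound. A structure of the first or third kind gives (i), and one of the second kind gives (ii). ∎

## 5 Node-weighted flows in planar digraphs

We prove Theorem 3. Let $\xi=\lceil K^{1/h}\rceil$ and $\Lambda=1+\ln K$. In this section $q$ is an arbitrary flow value. For $i=0,\dots,h$ we give algorithms for values $q\le\min\{\xi^i,K\}$. The algorithm $\mathcal A_i$ handles one sink and has ratio $\alpha_i$. The algorithm $\mathcal B_i$ handles any sink set and has ratio $\beta_i$.

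If $s\in T$, the set $\{s\}$ counts as a solution. Infeasible calls are detected by a maximum flow computation and ignored. For $i=0$ we find a lightest path, so $\alpha_0=\beta_0=1$.

**The greedy loop.** Let opt be the optimum of the current call. Both algorithms maintain a node set $S$ and an integer flow in $D[S]$, of value $q-q'$. While $q'>0$, they pass to the residual digraph, which is planar, and set the weights in $S$ to zero. In that digraph a node set of weight at most opt supports a flow of value $q'$. For the analysis, fix such a flow that is integral and acyclic and uses no arc out of $T$. Replace its arcs by parallel arcs carrying one unit each.

An iteration finds a set that supports $y$ more units, for some $1\le y\le q'$. If that set always has weight at most $\rho\cdot\mathrm{opt}\cdot y/q'$, then the total weight is at most $\rho\Lambda\cdot\mathrm{opt}$.

Put $\eta=\min\{q',\xi^{i-1}\}$, so that $q'/\eta\le\xi$. We use the following consequence of the max-flow min-cut theorem. If a digraph has flows of value $y$ from $s$ to $x$ and from $x$ to $T$, then it has one from $s$ to $T$.

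**One sink.** Let $T=\{t\}$. For every ordered pair $(x,x')$, call $\mathcal A_{i-1}$ for an $x$–$x'$ flow of value $\eta$, with the weights of $x$ and $x'$ set to zero. By a shortest path computation, find a sequence $s=x_0,\dots,x_l=t$ that minimizes the weight of its nodes plus the weights returned for consecutive pairs. Buy all these nodes. They support $y=\eta$ more units.

**Lemma 8.** *The fixed flow splits into paths indexed by $\mathbb Z_{q'}$ such that, at every node, the indices of the paths through it form a cyclic interval.*

*Proof.* Modulo $q'$, the flow is a circulation in a connected plane graph. So the faces have potentials in $\mathbb Z_{q'}$ that increase by one from the left of each arc to its right. Label each arc by the potential on its left.

Walk once around a node other than $s$ and $t$. The potential lifts to a closed walk on the integers, which steps up at outgoing arcs and down at incoming arcs. A step between $u$ and $u+1$ belongs to an arc with label $u\bmod q'$. Hence the labels at the node form a cyclic interval, and each label enters as often as it leaves.

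At $s$ and at $t$, each label occurs once. The arcs of one label thus form an acyclic unit flow, which is a path. ∎

Form $\lfloor q'/\eta\rfloor$ disjoint bundles of $\eta$ consecutive paths. A node is *full* for a bundle if it lies on all its paths. It is *partial* if it lies on some but not all of them. By Lemma 8, a node is partial for at most two bundles. So for some bundle the partial nodes have weight at most $4\,\mathrm{opt}\cdot\eta/q'$.

All paths of this bundle visit its full nodes in the same topological order. Between consecutive full nodes they form a flow of value $\eta$ whose inner nodes are partial, and these sets of inner nodes are disjoint. The sequence of full nodes therefore costs at most
$$\mathrm{opt}+4\alpha_{i-1}\,\mathrm{opt}\cdot\eta/q'\le(\xi+4\alpha_{i-1})\,\mathrm{opt}\cdot\eta/q' .$$
We may take $\alpha_i=\Lambda(\xi+4\alpha_{i-1})$, and so $\alpha_i\le\xi(5\Lambda)^i$.

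**Many sinks.** For each node $x$ and each integer $1\le y\le\eta$, call $\mathcal A_{i-1}$ for an $s$–$x$ flow of value $y$. Also call $\mathcal B_{i-1}$ for an $x$–$T$ flow of value $y$, with the weight of $x$ set to zero. Buy the union of the two sets for the choice $(x,y)$ of least weight per unit.

**Lemma 9.** *The fixed flow has a path decomposition that contains at most $2\xi$ disjoint groups of paths with the following properties. Each group has at most $\eta$ paths, all through a common node, its root. The groups contain at least $q'/4$ paths in total. Each node lies strictly after the root on paths of at most five groups.*

*Proof.* At each node outside $T+s$, match incoming arcs to outgoing arcs without crossings. To do so, repeatedly match an incoming and an outgoing arc that are consecutive among the unmatched arcs. This defines the paths.

Let $\eta'=\lceil\eta/2\rceil$, and fix a topological order. While some node lies on at least $\eta'$ remaining paths, make the last such node $x$ a root. Remove all remaining paths through $x$, and divide them into groups of between $\eta'$ and $2\eta'-1\le\eta$ paths that leave $x$ consecutively. If $x$ is a sink, divide them arbitrarily.

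All paths contain $s$, so fewer than $\eta'$ remain at the end. The number $q''$ of grouped paths thus exceeds $q'/2$. The number of groups is $P\le q''/\eta'\le2\xi$.

Consider the suffixes of the grouped paths, starting at their roots. Roots are chosen in reverse topological order, and each takes all remaining paths through it. So a root lies only on its own suffixes. Any other node lies on fewer than $\eta'$ suffixes, because it lay on fewer than $\eta'$ remaining paths when the first group with a suffix through it was formed.

Scan the non-root nodes in topological order. If the surviving suffixes that reach a node come from at least six groups, *block* the node, and kill all these suffixes there. Every non-root node then lies on surviving suffixes of at most five groups.

To count the blocked nodes, truncate each killed suffix where it was killed. Split each root into one vertex per group. At every unblocked non-root node, pull the suffixes apart. Both operations preserve planarity, because groups are consecutive at their roots and the matchings do not cross.

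Now contract each group, without its blocked nodes, to one vertex, and remove parallel edges. We obtain a simple bipartite planar graph on the $P$ groups and the $P'$ blocked nodes. Each blocked node has degree at least six. Thus $6P'\le2(P+P')$, and $P'\le P/2$.

At most $\eta'P/2\le q''/2$ paths are killed. The surviving paths of the groups have the required properties. ∎

Consider a nonempty group of $y$ paths with root $x$. Its prefixes form an $s$–$x$ flow of value $y$ and weight at most opt. Its suffixes form an $x$–$T$ flow of value $y$. Summed over the groups, the suffixes have weight at most $5\,\mathrm{opt}$, not counting the roots.

The corresponding choices $(x,y)$ thus have total weight at most $(2\xi\alpha_{i-1}+5\beta_{i-1})\,\mathrm{opt}$ and total value at least $q'/4$. So the greedy loop has $\rho=8\xi\alpha_{i-1}+20\beta_{i-1}$. By induction,
$$\beta_i=\Lambda(8\xi\alpha_{i-1}+20\beta_{i-1})\le\xi^2(28\Lambda)^i .$$

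Since $\xi\le2K^{1/h}$, the ratio of $\mathcal B_h$ is at most $\alpha$. Each call makes $(|D|+K)^{O(1)}$ recursive calls, and the recursion has depth $h$. This proves Theorem 3 and completes the proof of Theorem 1. ∎
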